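\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Exact Sequence Reconstruction under Multiple Bursts of Deletions over Every Alphabet}
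\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary sequence of length $n$ is sent through several channels, each of which deletes $t$ bursts of exactly $b\geq 2$ consecutive symbols. Lan, Sun, Yu, and Ge found the number of distinct outputs that guarantees reconstruction when $q=2$, and conjectured a formula for larger alphabets. We prove their conjecture and extend it to list decoding. Write $D_{q,b}(n,t)$ for the largest size of an error ball.
\begin{itemize}
\item \textbf{Unique Reconstruction:} For all $q,b\geq 2$, $t\geq 1$, and $n\geq bt$, the largest intersection of two error balls with distinct centers has size
\[
N_{q,b}^-(n,t)=D_{q,b}(n,t)-D_{q,b}(n-b,t)+D_{q,b}(n-(q+1)b,t-q).
\]
Any $N>N_{q,b}^-(n,t)$ distinct outputs can be decoded in $O(nN+q)$ word operations, with a constant independent of $q$, $b$, and $t$. The earlier binary decoder tests up to $2^{t(b-1)}$ candidates.
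\item \textbf{List Reconstruction:} For $n\geq (16b^2+b)t$, we determine the exact number of outputs needed for every list size $L<2q^{b-1}$. For larger $L$, below the size of a single-burst insertion ball, we bound this number up to an explicit additive error and determine it exactly once $L\geq (bt+2)q^b$.
\item \textbf{Coded Reconstruction:} For fixed $q,b\geq 2$ and $1\leq \ell\leq t$, the largest intersection for two codewords of a code correcting $\ell-1$ bursts is $(\mu+o(1))n^{t-\ell}/(t-\ell)!$, where $\mu$ does not depend on $t$ and $b^\ell\leq\mu\leq\sum_i\binom{\ell}{i}^2b^i$.
\end{itemize}
\end{abstract}

\section{Introduction}

In Levenshtein's reconstruction model \cite{Lev-IT,Lev-JCTA}, a receiver sees several distinct corrupted copies of one sequence and has to identify that sequence. Success is guaranteed exactly when there are more copies than any two admissible error balls have in common. The basic question for a channel is therefore how large such an intersection can be.

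For ordinary deletions and no coding, Levenshtein \cite{Lev-JCTA} answered this question over every alphabet and gave a threshold decoder. Gabrys and Yaakobi \cite{GY} treated binary single-deletion correcting codes, and Wang, Li, and Fu \cite{WLF} recently did the same for long codes over alphabets of size at least four. For codes correcting more deletions, the leading term was found by Pham, Goyal, and Kiah \cite{PGK} in the binary case and by Sun and Ge \cite{SG} in general.

If the receiver may return a list, one has to intersect more than two balls. This version has been studied for substitutions \cite{JLL}, for ordinary insertions and deletions \cite{AY,Zhu}, and for bursts of substitutions \cite{YSXGS}.

Less is known for bursts of deletions of a fixed length $b$. Sun, Xi, and Ge \cite{SXG} solved the case of one burst. Lan, Sun, Yu, and Ge \cite{LSYG} solved the problem for any number of bursts of insertions, and for any number of bursts of deletions over the binary alphabet. They ended with two questions: whether their lower bound for deletions is tight when $q>2$, and what happens when a codebook is used. Wang, Kong, Yaakobi, and Duman \cite{WKYD} have since bounded the sizes of single balls and of codes for this channel, but we know of no later progress on the two questions. This paper settles the first and gives an asymptotic answer to the second for burst-deletion correcting codes.

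\subsection{Bursts of Deletions}

Let $\Sigma_q=\{0,1,\ldots,q-1\}$. A \textbf{$b$-burst-deletion} at position $i$ removes the entries $x_i,\ldots,x_{i+b-1}$ from a sequence $\bx$. For $\bx\in\Sigma_q^n$ and $n\geq bt$, the \textbf{$b$-burst-deletion ball} $\cD_{t,b}(\bx)$ consists of the sequences reachable from $\bx$ by $t$ such operations. Its members are \textbf{descendants} of $\bx$. As in \cite{LSYG}, put
\begin{align*}
D_{q,b}(n,t)&:=\max\{|\cD_{t,b}(\bx)|:\bx\in\Sigma_q^n\},\\
N_{q,b}^-(n,t)&:=\max\{|\cD_{t,b}(\bx)\cap\cD_{t,b}(\by)|:\bx\neq\by\in\Sigma_q^n\},
\end{align*}
with $D_{q,b}(n,t)=0$ if $t<0$ or $n<bt$. For a nonempty set $\cL\subseteq\Sigma_q^n$, let $\cS_t(\cL):=\bigcap_{\bx\in\cL}\cD_{t,b}(\bx)$. We also consider
\begin{align*}
N_{q,b}^-(n,t;L)&:=\max\{|\cS_t(\cL)|:\cL\subseteq\Sigma_q^n,\ |\cL|=L+1\},\\
M_{q,b}(n,t;\ell)&:=\max\{|\cS_t(\{\bx,\by\})|:\bx,\by\in\Sigma_q^n,\ \cS_{\ell-1}(\{\bx,\by\})=\emptyset\}.
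\end{align*}
Thus $N_{q,b}^-(n,t;L)+1$ is the least number of distinct outputs that always leaves at most $L$ candidates. The quantity $M_{q,b}(n,t;\ell)+1$ is the least number that suffices for unique reconstruction in every code correcting $\ell-1$ bursts.

\subsection{Problem Descriptions}

\begin{problem}[\textbf{Unique Reconstruction} \cite{LSYG}]\label{pro:unique}
Compute $N_{q,b}^-(n,t)$, and decode in linear time from any larger number of distinct outputs.
\end{problem}

\begin{problem}[\textbf{Lists and Codebooks}]\label{pro:list}
Find how the required number of outputs falls when a list or a code is allowed, that is, compute $N_{q,b}^-(n,t;L)$ and $M_{q,b}(n,t;\ell)$.
\end{problem}

\subsection{Our Contributions}

Section \ref{sec:unique} solves Problem \ref{pro:unique} for all $q,b\geq 2$. Together with the case $b=1$ in \cite{Lev-JCTA}, this covers every alphabet and burst length. Theorem \ref{thm:main} proves the formula conjectured in \cite{LSYG}. The binary proof in \cite{LSYG} is a case analysis on the two centers. We work with the set of outputs instead. Sorting outputs by their first symbols and comparing class sizes with thresholds goes back to \cite{Lev-JCTA} and is also used in \cite{LSYG}. The new ingredient is a scale of thresholds: a class that misses the threshold needed for recursion, and precedes the first class that meets it, still exceeds the next lower one. Such a class reveals the symbols of a skipped burst. This proves the upper bound and also gives a decoder with no exhaustive search (Theorem \ref{thm:alg}).

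Section \ref{sec:list} concerns Problem \ref{pro:list}. Theorem \ref{thm:list} shows that, for $n\geq(16b^2+b)t$, the same scale of thresholds gives the exact answer for all list sizes below $2q^{b-1}$, and for a range of larger list sizes. Theorem \ref{thm:code} gives the asymptotics of $M_{q,b}(n,t;\ell)$. We bound its leading constant but do not determine it for $\ell\geq2$. Both theorems use a burst version of the decomposition by maximal common subsequences of Sun and Ge \cite{SG}.

\section{Notations}

Throughout, $q,b\geq 2$. We write $[i,j]$ for the set of integers from $i$ to $j$, $\bx_{[i,j]}$ for the corresponding substring, $|\bx|$ for length, $\circ$ for concatenation, and $\alpha^k$ for $k$ copies of $\alpha$. The members of a set $\cU$ that begin with $\alpha$ form the set $\cU^\alpha$. The sequence obtained from $\bx$ by removing positions $[h+1,h+b]$ is $\bx^{(h)}$. For $\cL\subseteq\Sigma_q^n$, let $V(\cL)$ be the set of positions at which the members of $\cL$ do not all agree. Balls of negative radius are empty.

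It is convenient to use the \textbf{output length} $m=n-bt$ as a parameter. Let $E(m,t)$ and $F(m,t)$ count the vectors in $[0,q-1]^m$ whose entries have sum exactly $t$ and at most $t$, respectively. Both are $0$ if $m<0$ or $t<0$. Thus $E(m,t)$ is the coefficient of $Y^t$ in $(1+Y+\cdots+Y^{q-1})^m$ for $m\geq0$, and it equals $\binom{m}{t}$ when $q=2$. Our \textbf{thresholds} are
\[
T_c(m,t):=F(m,t)-E(m-c,t),\qquad c\geq 0.
\]
Both $E$ and $F$ are nondecreasing in $m$, so
\begin{equation}\label{eq:chain}
0\leq F(m,t-1)=T_0(m,t)\leq T_1(m,t)\leq T_2(m,t)\leq\cdots.
\end{equation}
For $m\geq 1$, splitting by the first entry gives
\begin{gather}
E(m,t)=\sum_{i=0}^{q-1}E(m-1,t-i),\qquad F(m,t)=\sum_{i=0}^{q-1}F(m-1,t-i),\label{eq:rec}\\
E(m,t)=F(m-1,t)-F(m-1,t-q).\label{eq:EF}
\end{gather}
We also need, for $m\geq1$,
\begin{gather}
F(m-1,t-1)\leq F(m,t)-F(m-1,t)\leq F(m,t-1),\label{eq:diff}\\
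\frac{m-t+1}{t}\,F(m,t-1)\leq F(m,t)\leq (m+1)F(m,t-1)\qquad (t\geq 1).\label{eq:ratio}
\end{gather}
The middle term of (\ref{eq:diff}) counts the vectors with nonzero first entry. They include those starting with $1$, and lowering the first entry by one is injective. For the left side of (\ref{eq:ratio}), count the ways to change a $0$ into a $1$: a vector with sum at most $t-1$ has at least $m-t+1$ zeros, and the result has at most $t$ ones. For the right side, each vector with sum $t$ arises by raising one entry of a vector with sum $t-1$.

Finally, $\binom{m}{t}\leq F(m,t)\leq\binom{m+t}{t}$, so $F(m,t)=m^t/t!+O(m^{t-1})$ for fixed $t\geq0$.

\section{Unique Reconstruction}\label{sec:unique}

We first record a description of descendants. The second statement is the usual first-symbol decomposition; compare \cite[Claim IV.1]{LSYG}.

\begin{claim}\label{cla:basic}
Let $m,t\geq 0$, $n=m+bt$, $\bx\in\Sigma_q^n$, and $\bz\in\Sigma_q^m$.
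\begin{enumerate}
\item $\bz\in\cD_{t,b}(\bx)$ if and only if there are \textbf{shifts} $0\leq s_1\leq\cdots\leq s_m\leq t$ with $z_p=x_{p+bs_p}$ for all $p$.
\item Suppose $m\geq 1$. Let $f(\alpha)$ be the least $f\in[0,t]$ with $x_{fb+1}=\alpha$, or $\infty$ if there is none. Then $\cD_{t,b}(\bx)^\alpha=\alpha\circ\cD_{t-f(\alpha),b}(\bx_{[f(\alpha)b+2,n]})$, which is empty if $f(\alpha)=\infty$.
\item If $t\geq 1$, $\bz\in\cD_{t,b}(\bx)$, and the longest common prefix of $\bz$ and $\bx$ has length $h$, then $\bz_{[h+1,m]}\in\cD_{t-1,b}(\bx_{[h+b+1,n]})$. In particular, $\bz\in\cD_{t-1,b}(\bx^{(h)})$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
Each burst raises a final segment of the shifts by one. Conversely, given shifts, the unused positions form gaps of lengths $bs_1,b(s_2-s_1),\ldots,b(t-s_m)$. This proves the first statement. For the second, $s_1$ can always be lowered to $f(z_1)$. For the third, $s_1,\ldots,s_h$ can be lowered to $0$, while $s_{h+1}\geq1$ if $h<m$.
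\end{IEEEproof}

The third statement justifies the following \textbf{greedy scan} of $\bz$ against $\bx$. Start with a cursor at position $1$ of $\bx$. If the symbol under the cursor equals the first unmatched symbol of $\bz$, match them and advance by one. Otherwise, or if $\bz$ is exhausted, skip a block of $b$ positions. Stop when the cursor leaves $\bx$. Then $\bz\in\cD_{t,b}(\bx)$ if and only if all of $\bz$ is matched, in which case exactly $t$ blocks are skipped.

\subsection{The Size of a Burst-Deletion Ball}

Let $\bX$ be the \textbf{$b$-cyclic sequence} $0^b\circ1^b\circ\cdots\circ(q-1)^b\circ0^b\circ\cdots$, cut to length $n$. The next lemma restates the ball-size theorem of \cite{LSYG} in terms of $F$.

\begin{lemma}\label{lem:ball}
For $m,t\geq0$, every sequence $\bx$ of length $m+bt$ satisfies $|\cD_{t,b}(\bx)|\leq F(m,t)$, with equality if $\bx$ is a substring of a $b$-cyclic sequence. Hence $D_{q,b}(n,t)=F(n-bt,t)$.
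\end{lemma}

\begin{IEEEproof}
Use induction on $m$, the case $m=0$ being trivial. The finite values $f(\alpha)$ in Claim \ref{cla:basic} are distinct, so the bound follows from (\ref{eq:rec}). For a substring of a $b$-cyclic sequence these values are exactly $0,1,\ldots,\min\{q-1,t\}$, which gives equality.
\end{IEEEproof}

\subsection{The Maximum Intersection Size Between Two Burst-Deletion Balls}

\begin{theorem}\label{thm:main}
Let $q,b\geq 2$, $t\geq 1$, $n\geq bt$, and $m=n-bt$. Then
\begin{align*}
N_{q,b}^-(n,t)&=T_{b-1}(m,t)=D_{q,b}(n,t)-E\big(n-(t+1)b+1,\,t\big)\\
&=D_{q,b}(n,t)-D_{q,b}(n-b,t)+D_{q,b}(n-(q+1)b,t-q).
\end{align*}
\end{theorem}

The expressions on the right agree by Lemma \ref{lem:ball} and (\ref{eq:EF}); when $m<b$, all of them equal $F(m,t)$. We start with the lower bound. Its case $c=b-1$ is the construction of \cite{LSYG}, and the other cases are needed for lists.

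\begin{lemma}\label{lem:lower}
Let $t\geq1$, $m\geq0$, $n=m+bt$, and $c\in[1,b-1]$. If $\cL$ consists of the $q^{b-c}$ sequences that agree with $\bX$ outside $[c+1,b]$, then $|\cS_t(\cL)|\geq T_c(m,t)$.
\end{lemma}

\begin{IEEEproof}
A descendant of $\bX$ lies in $\cS_t(\cL)$ if it has shifts for which no position $p+bs_p$ falls in $[c+1,b]$. This is automatic when $m\leq c$, so assume $m\geq c+1$. It then suffices that $s_{c+1}\geq1$.

This condition holds for the $F(m,t)-F(m-c-1,t)$ members of $\cD_{t,b}(\bX)$ that do not start with $0^{c+1}$. It also holds for the $F(m-c-1,t-q)$ members of $0^{c+1}\circ\cD_{t-q,b}(\bX_{[qb+c+2,n]})$, for which we may take $s_1=\cdots=s_{c+1}=q$. By (\ref{eq:EF}), the two counts add up to $T_c(m,t)$.
\end{IEEEproof}

For the upper bound, we study what a large set of outputs reveals about the center.

\begin{definition}
A set $\cU\subseteq\Sigma_q^m$ is \textbf{$(t,c)$-large} if $|\cU|>T_c(m,t)$. For $m\geq 1$, a \textbf{ranking} of $\cU$ is an ordering $\alpha_0,\ldots,\alpha_{q-1}$ of $\Sigma_q$ with $|\cU^{\alpha_0}|\geq\cdots\geq|\cU^{\alpha_{q-1}}|$, ties being broken arbitrarily. Given a ranking, put $\cU_i:=\{\bz\in\Sigma_q^{m-1}:\alpha_i\circ\bz\in\cU\}$.
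\end{definition}

A large set is nonempty by (\ref{eq:chain}). If a $(t,c)$-large set lies in a ball of radius $t\geq1$, then Lemma \ref{lem:ball} forces $E(m-c,t)>0$, and so $m\geq c+1$.

\begin{lemma}\label{lem:split}
Let $t,c\geq1$ and $\bx\in\Sigma_q^n$ with $n=m+bt$. Let $\cU\subseteq\cD_{t,b}(\bx)$ be $(t,c)$-large, and fix a ranking of $\cU$. Then $\cU_k$ is $(t-k,c)$-large for some $k\in[0,q-1]$. The least such $k$ is at most $t$, and for every $i\in[0,k]$:
\begin{enumerate}
\item $\cU_i$ is $(t-i,c-1)$-large;
\item $x_{ib+1}=\alpha_i$ and $\cU_i\subseteq\cD_{t-i,b}(\bx_{[ib+2,n]})$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $i\in[0,q-1]$, put
\[
\delta_i:=F(m-1,t-i)-|\cU_i|,\qquad \epsilon_i:=E(m-c-1,t-i).
\]
Then $\cU_i$ is $(t-i,c)$-large exactly when $\delta_i<\epsilon_i$. By Claim \ref{cla:basic} and Lemma \ref{lem:ball},
\begin{equation}\label{eq:class}
f(\alpha)\geq s\quad\Longrightarrow\quad|\cU^\alpha|\leq F(m-1,t-s).
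\end{equation}
The finite values of $f$ are distinct, so one of $\alpha_0,\ldots,\alpha_i$ has $f$-value at least $i$. Since $\alpha_i$ has the smallest class among these symbols, (\ref{eq:class}) gives $\delta_i\geq0$.

As $m-c\geq1$, Equation (\ref{eq:rec}) yields
\[
\sum_{i=0}^{q-1}\delta_i=F(m,t)-|\cU|<E(m-c,t)=\sum_{i=0}^{q-1}\epsilon_i.
\]
Hence there is a least $k$ with $\delta_k<\epsilon_k$. Since $\epsilon_k>0$, we have $k\leq t$.

Let $i\leq k$. Because $\delta_h\geq\epsilon_h$ for $h<i$, removing these terms from both sums preserves the strict inequality. Therefore
\[
\delta_i\leq\sum_{h=i}^{q-1}\delta_h<\sum_{h=i}^{q-1}\epsilon_h\leq\sum_{h=i}^{i+q-1}E(m-c-1,t-h)=E(m-c,t-i).
\]
This says that $|\cU_i|>T_{c-1}(m-1,t-i)$, which is the first statement.

By (\ref{eq:chain}) we now have $|\cU_i|>F(m-1,t-i-1)$, so (\ref{eq:class}) gives $f(\alpha_i)\leq i$. This holds for all $i\in[0,k]$, and these values are distinct. Thus $f(\alpha_i)=i$ for all $i\in[0,k]$, and the second statement follows from Claim \ref{cla:basic}.
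\end{IEEEproof}

A \textbf{plurality step} on a set $\cW$ reports a most frequent first symbol $\beta$ and replaces $\cW$ by $\{\bw:\beta\circ\bw\in\cW\}$.

\begin{lemma}\label{lem:prefix}
Let $t\geq1$, $c\geq0$, and $\bx\in\Sigma_q^n$ with $n=m+bt$. Let $\cU\subseteq\cD_{t,b}(\bx)$ be $(t,c)$-large. Then $c$ successive plurality steps on $\cU$ report $x_1,\ldots,x_c$. If $\cW$ is the resulting set, then
\[
\cW\setminus\cD_{t-1,b}(\bx_{[c+b+1,n]})
\]
is nonempty, and all its members start with $x_{c+1}$. In particular, $\cU$ and $\bx_{[c+b+1,n]}$ determine $\bx_{[1,c+1]}$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{lem:split} with $i=0$ a total of $c$ times. The reported symbols are $x_1,\ldots,x_c$, and $\cW$ is a $(t,0)$-large subset of $\cD_{t,b}(\bx_{[c+1,n]})$. Thus
\[
|\cW|>F(m-c,t-1)\geq|\cD_{t-1,b}(\bx_{[c+b+1,n]})|.
\]
By the third statement of Claim \ref{cla:basic} with $h=0$, a member of $\cW$ that does not start with $x_{c+1}$ belongs to $\cD_{t-1,b}(\bx_{[c+b+1,n]})$.
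\end{IEEEproof}

The next lemma says that sequences sharing a large set of outputs must agree on a long interval shortly before their last disagreement.

\begin{lemma}\label{lem:rigid}
Let $m,t\geq0$, $c\geq1$, and $n=m+bt$. Suppose $\cL\subseteq\Sigma_q^n$ satisfies $|\cL|\geq2$ and $|\cS_t(\cL)|>T_c(m,t)$, and put $j=\max V(\cL)$. Then there is a position $p\geq1$ with
\[
j-b<p<j-c\qquad\text{and}\qquad[p,p+c]\cap V(\cL)=\emptyset.
\]
\end{lemma}

\begin{IEEEproof}
The set $\cU=\cS_t(\cL)$ is nonempty and $|\cL|\geq2$, so $t\geq1$ and hence $m\geq c+1$. We argue by induction on $m$; for $m\leq c$ there is nothing to prove.

Fix a ranking of $\cU$ and let $k$ be as in Lemma \ref{lem:split}. The ranking and $k$ depend only on $\cU$, so the conclusions of that lemma hold simultaneously for all $\bx\in\cL$. In particular, $ib+1\notin V(\cL)$ for $i\in[0,k]$. There are two cases.
\begin{itemize}
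\item \textbf{The case of $j>kb+1$:} The set $\cL'=\{\bx_{[kb+2,n]}:\bx\in\cL\}$ has at least two members, and $\cS_{t-k}(\cL')$ contains the $(t-k,c)$-large set $\cU_k$. Apply the induction hypothesis to $\cL'$ and add $kb+1$ to the position it gives.
\item \textbf{The case of $j<kb+1$:} There is an $i<k$ such that $p=ib+1$ satisfies $p<j<p+b$. We have $t-i\geq1$, and $\cU_i$ is a $(t-i,c-1)$-large subset of $\cD_{t-i,b}(\bx_{[p+1,n]})$ for every $\bx\in\cL$. By Lemma \ref{lem:prefix}, $\cU_i$ and $\bx_{[p+c+b,n]}$ determine $\bx_{[p+1,p+c]}$. The suffix $\bx_{[p+c+b,n]}$ is the same for all $\bx\in\cL$, because $j<p+b$. Hence $[p,p+c]$ is disjoint from $V(\cL)$. Since $j>p$ and $j\in V(\cL)$, it follows that $j>p+c$.
\end{itemize}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:lower} with $c=b-1$ gives $N_{q,b}^-(n,t)\geq T_{b-1}(m,t)$. If two distinct balls shared more than $T_{b-1}(m,t)$ sequences, Lemma \ref{lem:rigid} would give an integer $p$ with $j-b<p<j-b+1$, which is impossible.
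\end{IEEEproof}

\begin{example}
For $q=3$, $b=t=2$, and $n=6$, the theorem gives $F(2,2)-E(1,2)=6-1=5$. The balls centered at $001122$ and $011122$ share exactly $01,02,11,12,22$.
\end{example}

\subsection{The Reconstruction Algorithm}

The proof above translates into Algorithm \ref{alg:del}. It first recovers a suffix of $\bx$ by recursion on one class of outputs. It then fills in the skipped bursts from right to left, using the classes of higher rank. We count operations on a random access machine with words of $O(\log(qnN))$ bits.

\begin{algorithm}[t]
\caption{$\mathrm{Rec}(\cU,t)$}\label{alg:del}
\KwIn{a $(t,b-1)$-large set $\cU\subseteq\cD_{t,b}(\bx)$ of sequences of length $m$}
\KwOut{$\bx$}
\If{$t=0$}{\Return the only member of $\cU$\;}
Compute a ranking $\alpha_0,\alpha_1,\ldots$ of $\cU$ and the sets $\cU_0,\cU_1,\ldots$\;
$k\leftarrow$ the least index with $|\cU_k|>T_{b-1}(m-1,t-k)$\;
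$\bv\leftarrow\alpha_k\circ\mathrm{Rec}(\cU_k,t-k)$\;
\For{$i=k-1,k-2,\ldots,0$}{
Apply $b-2$ plurality steps to $\cU_i$, with reported symbols $\bu$ and resulting set $\cW$\;
Find $\bw\in\cW\setminus\cD_{t-i-1,b}(\bv_{[b,|\bv|]})$ by greedy scans\;
$\bv\leftarrow\alpha_i\circ\bu\circ w_1\circ\bv$\;
}
\Return $\bv$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $q,b\geq2$, $t\geq1$, $n\geq bt$, and $\bx\in\Sigma_q^n$. Given $N>N_{q,b}^-(n,t)$ distinct members of $\cD_{t,b}(\bx)$, Algorithm \ref{alg:del} returns $\bx$ in $O(nN+q)$ operations. The implied constant is absolute.
\end{theorem}

\begin{IEEEproof}
The input is $(t,b-1)$-large by Theorem \ref{thm:main}. We prove correctness by induction on $m$, the case $t=0$ being clear. By Lemma \ref{lem:split}, the recursive call is valid and sets $\bv=\bx_{[kb+1,n]}$.

Suppose that round $i$ starts with $\bv=\bx_{[(i+1)b+1,n]}$, so that $\bv_{[b,|\bv|]}=\bx_{[(i+2)b,n]}$. By Lemma \ref{lem:split}, $\alpha_i=x_{ib+1}$ and $\cU_i$ is a $(t-i,b-2)$-large subset of $\cD_{t-i,b}(\bx_{[ib+2,n]})$. Lemma \ref{lem:prefix} shows that $\bw$ exists and that $\bu\circ w_1=\bx_{[ib+2,(i+1)b]}$. The round therefore ends with $\bv=\bx_{[ib+1,n]}$, and the algorithm returns $\bx$.

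For the running time, represent sets by pointers into the input, and write the result from right to left in one array. Only symbols that actually occur need to be ranked, because $\cU_k$ is nonempty. With an array of $q$ buckets, initialized once and cleaned after each use, a ranking or plurality step takes time linear in the size of the set. Each such step strips one symbol from every sequence involved, so these steps cost $O(mN)$ in total. An input sequence enters a set $\cU_i$ with $i<k$ at most once in the whole run. It is thus scanned at most once, at cost $O(n)$.

Finally, the thresholds for all parameters up to $(m,t)$ can be tabulated with $O(mt)$ additions, using (\ref{eq:EF}) and $F(m',t')=F(m',t'-1)+E(m',t')$. Since $F(m,t)\geq N>F(m,t-1)$, some vector has sum $t$. Then every smaller nonnegative sum occurs too, so $t\leq F(m,t-1)<N$. By (\ref{eq:ratio}), no table entry exceeds $(m+1)N$. The table therefore costs $O(mN)$ word operations.
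\end{IEEEproof}

\section{List Reconstruction and Codebooks}\label{sec:list}

\subsection{Maximal Common Descendants}

Call a common descendant of $\bx$ and $\by$ \textbf{maximal} if it is not a descendant of a longer common descendant. Here a sequence counts as a descendant of itself, so every common descendant descends from a maximal one. When $|\bx|-bs=|\by|-bs'\geq0$, let $\cM_{s,s'}(\bx,\by)$ be the set of maximal common descendants of that length.

Sun and Ge \cite[Lemma 3.3]{SG} proved the bound $\binom{s+s'}{s}$ for ordinary deletions. For bursts, a maximal common descendant can leave the common prefix of $\bx$ and $\by$ early, and this produces an extra term in the recursion.

\begin{lemma}\label{lem:maximal}
For $s,s'\geq0$, we have $|\cM_{s,s'}(\bx,\by)|\leq K(s,s'):=\sum_{i\geq0}\binom{s}{i}\binom{s'}{i}b^i$.
\end{lemma}

\begin{IEEEproof}
We use induction on $s+s'$. If $s=0$ or $s'=0$, there is at most one common descendant of the given length. Assume $s,s'\geq1$, and let $p$ be the length of the longest common prefix of $\bx$ and $\by$. For $\bz\in\cM_{s,s'}(\bx,\by)$, let $h\leq p$ be the length of the longest prefix common to all three sequences. Note that $\bz$ stays maximal if $\bx$ or $\by$ is replaced by a descendant from which $\bz$ still descends.

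If $h=p$, then $x_{p+1}\neq y_{p+1}$, so the longest common prefix of $\bz$ with one of $\bx,\by$ has length exactly $p$. By Claim \ref{cla:basic}, $\bz$ lies in $\cM_{s-1,s'}(\bx^{(p)},\by)$ or in $\cM_{s,s'-1}(\bx,\by^{(p)})$.

If $h<p$, the longest common prefix of $\bz$ with each of $\bx,\by$ has length $h$. By Claim \ref{cla:basic}, $\bz_{[h+1,|\bz|]}$ descends from both $\bx_{[h+b+1,|\bx|]}$ and $\by_{[h+b+1,|\by|]}$, and so $\bz\in\cM_{s-1,s'-1}(\bx^{(h)},\by^{(h)})$. If $h+b\leq p$, then $\bx_{[1,h+b]}\circ\bz_{[h+1,|\bz|]}$ would be a longer common descendant from which $\bz$ descends. Hence $h\in[p-b+1,p-1]$.

Altogether,
\[
|\cM_{s,s'}(\bx,\by)|\leq K(s-1,s')+K(s,s'-1)+(b-1)K(s-1,s'-1).
\]
The right side equals $K(s,s')$, because
\[
\sum_{s,s'\geq0}K(s,s')Y^sZ^{s'}=\sum_{i\geq0}\frac{(bYZ)^i}{\big((1-Y)(1-Z)\big)^{i+1}}=\frac{1}{1-Y-Z-(b-1)YZ}.
\]
\end{IEEEproof}

As a consequence, a large intersection at radius $t$ must already be visible at radius one, provided that the sequences are long enough.

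\begin{lemma}\label{lem:lift}
Let $t\geq1$, $m\geq16b^2t$, and $\cL\subseteq\Sigma_q^{m+bt}$ with $|\cL|\geq2$. Put $r=|\cS_1(\cL)|$. Then
\begin{equation}\label{eq:lift}
|\cS_t(\cL)|\leq rF(m,t-1)+13b^2F(m,t-2).
\end{equation}
Moreover, if $|\cS_t(\cL)|>T_c(m,t)$ for some $c\geq0$, then $r\geq\min\{c,2\}+1$.
\end{lemma}

\begin{IEEEproof}
Fix distinct $\bx,\by\in\cL$. Every $\bu\in\cS_t(\cL)$ descends from some $\bz\in\cM_{k,k}(\bx,\by)$ with $k\in[1,t]$. At most $K(1,1)=b+1$ sequences $\bz$ have $k=1$. For each of them that is not in $\cS_1(\cL)$, fix $\bx'\in\cL$ with $\bz\notin\cD_{1,b}(\bx')$. Any $\bu\in\cS_t(\cL)$ that descends from this $\bz$ also descends from a member of $\cM_{k,k-1}(\bx',\bz)$ for some $k\in[2,t]$. Lemmas \ref{lem:ball} and \ref{lem:maximal} give
\[
|\cS_t(\cL)|\leq rF(m,t-1)+\sum_{k=2}^t\big[K(k,k)+(b+1)K(k,k-1)\big]F(m,t-k).
\]
By Vandermonde's identity, $K(k,k)\leq\binom{2k}{k}b^k$ and $K(k,k-1)\leq\frac12\binom{2k}{k}b^{k-1}$. Since $\binom{2k}{k}\leq6\cdot4^{k-2}$, the bracket is at most $\frac74\binom{2k}{k}b^k\leq\frac{21}{2}b^2(4b)^{k-2}$. By (\ref{eq:ratio}) and $m\geq16b^2t$,
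\begin{equation}\label{eq:decay}
F(m,s)\geq15b^2F(m,s-1)\qquad\text{for all }s\leq t.
\end{equation}
The sum is therefore at most
\[
\frac{21}{2}b^2F(m,t-2)\sum_{i\geq0}\Big(\frac{2}{15}\Big)^i\leq13b^2F(m,t-2),
\]
which proves (\ref{eq:lift}).

For the last statement, we may assume $c\leq2$ by (\ref{eq:chain}). From (\ref{eq:EF}), (\ref{eq:diff}), and (\ref{eq:decay}),
\begin{align*}
T_c(m,t)&\geq F(m,t)-F(m-c-1,t)\geq\sum_{i=1}^{c+1}F(m-i,t-1)\\
&\geq(c+1)F(m,t-1)-6F(m,t-2)\\
&\geq cF(m,t-1)+13b^2F(m,t-2).
\end{align*}
Comparing with (\ref{eq:lift}) gives $r>c$.
\end{IEEEproof}

\subsection{The Maximum Intersection Size Among Several Burst-Deletion Balls}

By \cite[Theorem III.2]{LSYG}, every sequence of length $n-b$ is a descendant of exactly
\[
I:=q^{b-1}\big(1+(q-1)(n-b+1)\big)
\]
sequences of length $n$.

\begin{theorem}\label{thm:list}
Let $q,b\geq2$, $t\geq1$, $n\geq(16b^2+b)t$, and $m=n-bt$. Then
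\[
N_{q,b}^-(n,t;L)=
\begin{cases}
T_{b-1-k}(m,t),&\text{if }q^k\leq L<q^{k+1}\text{ with }k\in[0,b-2];\\
T_1(m,t),&\text{if }q^{b-1}\leq L<2q^{b-1};\\
T_0(m,t),&\text{if }(bt+2)q^b\leq L<I.
\end{cases}
\]
Moreover, for all $L$ with $2q^{b-1}\leq L<I$,
\[
T_0(m,t)\leq N_{q,b}^-(n,t;L)\leq T_0(m,t)+13b^2F(m,t-2).
\]
\end{theorem}

For fixed parameters, $T_c(m,t)\sim(c+1)n^{t-1}/(t-1)!$. So, as the list size grows, the leading coefficient falls by one at each of $L=q,q^2,\ldots,q^{b-2}$, and it reaches $1$ at $L=2q^{b-1}$.

The proof needs two facts about a single burst. They are close to the descriptions of pairwise intersections in \cite{SXG,XSG}; we prove them in the form required here.

\begin{lemma}\label{lem:single}
Let $\cL\subseteq\Sigma_q^n$ with $|\cL|\geq2$ and $n\geq b$.
\begin{enumerate}
\item If $|\cS_1(\cL)|\geq3$, then $\max V(\cL)-\min V(\cL)<b$.
\item Suppose that $\cS_1(\cL)$ contains $\bz=\bu\circ\ba\circ\bv$ and $\bz'=\bu\circ\ba'\circ\bv$, where $\ba,\ba'$ have length $d\geq1$ and differ in both their first and last entries. Then each $\bx\in\cL$ either starts with $\bu\circ\ba$ and ends with $\ba'\circ\bv$, or starts with $\bu\circ\ba'$ and ends with $\ba\circ\bv$. Each of these two \textbf{types} has at most $q^{\max\{b-d,0\}}$ members.
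\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $i=\min V(\cL)$ and $j=\max V(\cL)$, and suppose $j-i\geq b$. Some $\bx,\by\in\cL$ differ at both $i$ and $j$. Indeed, take a pair differing at $i$; if it agrees at $j$, any member with another symbol at $j$ differs at $i$ from one of the two.

Suppose that bursts at position $p$ in $\bx$ and at position $p'\geq p$ in $\by$ give the same result $\bz$. Then $\bx$ and $\by$ agree outside $[p,p'+b-1]$, so $p\leq i$ and $p'\geq j-b+1>i$. Hence $\bz$ starts with $\by_{[1,i-1]}=\bx_{[1,i-1]}$ and continues with $\bx_{[i+b,n]}$. That is, $\bz=\bx^{(i-1)}$. Symmetrically, $p'\leq p$ gives $\bz=\by^{(i-1)}$. Thus $|\cS_1(\cL)|\leq2$, which proves the first statement.

For the second, let $\bz$ and $\bz'$ come from $\bx$ by bursts at $p$ and $p'$, and say $p'<p$. They agree outside $[p',p-1]$, so $p'\leq|\bu|+1$ and $p>|\bu|+d$. As $\bz_{[1,p-1]}$ is a prefix of $\bx$ and $\bz'_{[p',n-b]}$ is a suffix of $\bx$, the sequence $\bx$ has the first type. The case $p<p'$ gives the second type. The prescribed prefix and suffix leave $\max\{b-d,0\}$ positions free.
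\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:list}]
We first give the lower bounds. For $L<q^{k+1}$ with $k\leq b-2$, use Lemma \ref{lem:lower} with $c=b-1-k$.

For $L<2q^{b-1}$, take the $2q^{b-1}$ sequences
\[
0\circ\by\circ1\circ\bX_{[b+2,n]}\quad\text{and}\quad1\circ\by\circ0\circ\bX_{[b+2,n]},\qquad\by\in\Sigma_q^{b-1}.
\]
All their balls contain $\alpha\circ\cD_{t-1,b}(\bX_{[b+2,n]})$ for $\alpha\in\{0,1\}$, as well as $\alpha\circ\cD_{t-\alpha,b}(\bX_{[\alpha b+2,n]})$ for $\alpha\in[2,q-1]$. The number of these sequences is
\[
2F(m-1,t-1)+\sum_{\alpha=2}^{q-1}F(m-1,t-\alpha)=F(m,t)-E(m-1,t)=T_1(m,t).
\]
For $L<I$, take the $I$ sequences of length $n$ from which $\bX_{[1,n-b]}$ descends. Their balls contain $\cD_{t-1,b}(\bX_{[1,n-b]})$, which has size $T_0(m,t)$.

We turn to the upper bounds. Those in the first two lines of the formula follow from the implication
\begin{equation}\label{eq:goal}
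|\cS_t(\cL)|>T_c(m,t)\quad\Longrightarrow\quad|\cL|\leq q^{b-c-1}\qquad(c\in[1,b-1]).
\end{equation}
For $c=b-1$ this is Theorem \ref{thm:main}, so assume $c\leq b-2$, which implies $b\geq3$. We may also assume $|\cL|\geq2$. Put $j=\max V(\cL)$. By Lemma \ref{lem:rigid}, at least $c+1$ positions of $[j-b+1,j]$ lie outside $V(\cL)$. Hence (\ref{eq:goal}) holds whenever $V(\cL)\subseteq[j-b+1,j]$.
\begin{itemize}
\item \textbf{The case of $c\geq2$:} Lemma \ref{lem:lift} gives $|\cS_1(\cL)|\geq3$. So $V(\cL)\subseteq[j-b+1,j]$ by Lemma \ref{lem:single}.
\item \textbf{The case of $c=1$:} Lemma \ref{lem:lift} gives two distinct members of $\cS_1(\cL)$, which we write as in the second statement of Lemma \ref{lem:single}. If only one type occurs in $\cL$, then $V(\cL)$ lies in an interval of length less than $b$, and we are done. Suppose that both types occur. If $d\geq3$, then $|\cL|\leq2q^{b-3}\leq q^{b-2}$. If $d\leq2$, the members of $\cL$ have the form $\bu\circ\ba\circ\by\circ\ba'\circ\bv$ or $\bu\circ\ba'\circ\by\circ\ba\circ\bv$ with $|\by|=b-d$. Then $j=n-|\bv|$, and the interval $[j-b+1,j]$ consists of the positions of $\by$ followed by $d$ positions of $V(\cL)$. Two positions of $\by$ therefore lie outside $V(\cL)$, so $|\cL|\leq2q^{b-d-2}\leq q^{b-2}$.
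\end{itemize}
This proves (\ref{eq:goal}).

If $|\cL|>2q^{b-1}$, then $|\cS_1(\cL)|\leq1$ by Lemma \ref{lem:single}. Inequality (\ref{eq:lift}) now gives the upper bound in the last statement of the theorem.

It remains to show that $|\cS_t(\cL)|>T_0(m,t)$ implies $|\cL|\leq(bt+2)q^b$. We may assume $|\cL|\geq2$. By Lemma \ref{lem:lift} there is a sequence $\bz\in\cS_1(\cL)$, and by Lemma \ref{lem:ball} there is a sequence $\bu\in\cS_t(\cL)\setminus\cD_{t-1,b}(\bz)$. For $\bx\in\cL$, let $h$ be the length of the longest common prefix of $\bx$ and $\bz$. Then $\bz=\bx^{(h)}$ by Claim \ref{cla:basic}, so each value of $h$ accounts for at most $q^b$ members of $\cL$.

Suppose $h<n-b$. The greedy scans of $\bu$ against $\bx$ and against $\bz$ take the same steps while the cursor is at most $h$. If the scan against $\bz$ matched position $h+1$, then the scan against $\bx$ would skip the block $[h+1,h+b]$, since $x_{h+1}\neq z_{h+1}$. This would give $\bu\in\cD_{t-1,b}(\bz)$, a contradiction. Hence $h+1$ lies in a block skipped by the scan against $\bz$.

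Every skip of that scan starting at a position at most $h$ is also made by the scan against $\bx$, which has only $t$ skips. So $h+1$ lies in one of the first $t$ blocks skipped in $\bz$, or is the first position of the next one. These blocks depend only on $\bu$ and $\bz$. Including $h=n-b$, at most $bt+2$ values of $h$ are possible, as required.
\end{IEEEproof}

Unlike Theorem \ref{thm:main}, the list formula needs some condition on the length.

\begin{example}
Let $q=2$, $b=3$, $t=2$, and $n=10$. The four sequences $00\alpha1100\beta11$ with $\alpha,\beta\in\Sigma_2$ have the nine common descendants $\{00,01,11\}\circ\{00,01,11\}$. Thus $N_{2,3}^-(10,2;3)\geq9$, whereas $T_1(4,2)=8$.
\end{example}

\subsection{Centers from a Burst-Deletion Correcting Code}

Let $\mu_{q,b}(\ell)$ be the largest value of $M_{q,b}(n,\ell;\ell)$ over all $n\geq b\ell$. The next theorem shows that it is finite and governs every radius. It is the burst counterpart of results in \cite{PGK,SG}, and its lower bound uses the device of appending a tail to a fixed pair, as in \cite{SG}.

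\begin{theorem}\label{thm:code}
Fix $q,b\geq2$ and $1\leq\ell\leq t$. As $n\to\infty$,
\[
M_{q,b}(n,t;\ell)=\frac{\mu_{q,b}(\ell)}{(t-\ell)!}\,n^{t-\ell}+O(n^{t-\ell-1}),
\qquad\text{where}\quad b^\ell\leq\mu_{q,b}(\ell)\leq\sum_{i=0}^{\ell}\binom{\ell}{i}^2b^i.
\]
\end{theorem}

\begin{IEEEproof}
Write $\mu=\mu_{q,b}(\ell)$, and suppose $\cS_{\ell-1}(\{\bx,\by\})=\emptyset$. Then $\cM_{k,k}(\bx,\by)$ is empty for $k<\ell$, and it equals $\cS_\ell(\{\bx,\by\})$ for $k=\ell$. Lemma \ref{lem:maximal} gives $\mu\leq K(\ell,\ell)$ and
\[
|\cS_t(\{\bx,\by\})|\leq\mu F(m,t-\ell)+\sum_{k=\ell+1}^tK(k,k)F(m,t-k).
\]
This is the required upper bound.

Next, let $\bx,\by$ be a pair attaining $\mu$, say of length $n_0$, and let $\bv=\bX_{[1,n-n_0]}$. The sequences $\bx\circ\bv$ and $\by\circ\bv$ have no common descendant at radius $\ell-1$. Otherwise, by the first statement of Claim \ref{cla:basic}, its prefix of length $n_0-b(\ell-1)$ would lie in $\cS_{\ell-1}(\{\bx,\by\})$. At radius $t$ their balls share the set $\cS_\ell(\{\bx,\by\})\circ\cD_{t-\ell,b}(\bv)$, of size $\mu F(n-n_0-b(t-\ell),t-\ell)$. This is the required lower bound.

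Finally, let $\bx$ consist of $\ell$ copies of $0^b\circ1^b$, and let $\by$ consist of $\ell$ copies of $0^{b-1}\circ1^{b+1}$. At positions divisible by $b$, the sequence $\bx$ has $\ell$ zeros and $\by$ has none. A burst removes exactly one such position and preserves all other positions modulo $b$. Hence $\cS_{\ell-1}(\{\bx,\by\})=\emptyset$. In each of the $\ell$ copies, one burst can produce $0^i\circ1^{b-i}$ from both sequences, for any $i\in[0,b-1]$. Thus $\mu\geq b^\ell$.
\end{IEEEproof}

Theorem \ref{thm:main} gives $\mu_{q,b}(1)=b$. For fixed $\ell$, the two bounds show that $\mu_{q,b}(\ell)=b^\ell(1+O_\ell(1/b))$ as $b\to\infty$, uniformly in $q$.

\section{Conclusion}

We have determined the number of outputs needed for unique reconstruction under $t$ bursts of exactly $b\geq2$ deletions over every alphabet, confirming the conjecture of \cite{LSYG}, and have given a decoder that attains this number in $O(nN+q)$ operations. For $n\geq(16b^2+b)t$, the same thresholds give the exact answer for all list sizes below $2q^{b-1}$. Two questions remain open:
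\begin{itemize}
\item What is the exact value of $N_{q,b}^-(n,t;L)$ for $2q^{b-1}\leq L<(bt+2)q^b$, and how far can the length condition in Theorem \ref{thm:list} be relaxed?
\item What is $\mu_{q,b}(\ell)$ for $\ell\geq2$, and does it depend on $q$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Lev-IT}
V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{Lev-JCTA}
V.~I. Levenshtein, ``Efficient reconstruction of sequences from their subsequences or supersequences,'' \emph{J. Combin. Theory Ser. A}, vol.~93, no.~2, pp.~310--332, 2001.

\bibitem{GY}
R.~Gabrys and E.~Yaakobi, ``Sequence reconstruction over the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, pp.~2924--2931, 2018.

\bibitem{WLF}
X.~Wang, H.~Li, and F.-W. Fu, ``On sequence reconstruction problem for $q$-ary deletion channels,'' arXiv:2609.16837, 2026.

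\bibitem{PGK}
V.~L.~P. Pham, K.~Goyal, and H.~M. Kiah, ``Sequence reconstruction problem for deletion channels: A complete asymptotic solution,'' \emph{J. Combin. Theory Ser. A}, 2025; arXiv:2111.04255.

\bibitem{SG}
Y.~Sun and G.~Ge, ``Extremal deletion-ball intersections under run-count and lower-order deletion-ball intersection constraints,'' arXiv:2606.25822, 2026.

\bibitem{JLL}
V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``The Levenshtein's sequence reconstruction problem and the length of the list,'' \emph{IEEE Trans. Inf. Theory}, 2024; arXiv:2211.08812.

\bibitem{AY}
M.~Abu-Sini and E.~Yaakobi, ``On the intersection of multiple insertion (or deletion) balls and its application to list decoding under the reconstruction model,'' \emph{IEEE Trans. Inf. Theory}, 2024.

\bibitem{Zhu}
F.~Zhu, ``Sequence reconstruction over the deletion channel,'' arXiv:2511.01071, 2025.

\bibitem{YSXGS}
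W.~Yu, Y.~Sun, Z.~Xu, G.~Ge, and M.~Schwartz, ``Optimal reconstruction codes with given reads in multiple burst-substitutions channels,'' arXiv:2506.12924, 2025.

\bibitem{SXG}
Y.~Sun, Y.~Xi, and G.~Ge, ``Sequence reconstruction under single-burst-insertion/deletion/edit channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~7, 2023.

\bibitem{LSYG}
Z.~Lan, Y.~Sun, W.~Yu, and G.~Ge, ``Sequence reconstruction under channels with multiple bursts of insertions or deletions,'' arXiv:2504.20460, 2025.

\bibitem{WKYD}
C.~Wang, X.~Kong, E.~Yaakobi, and T.~M. Duman, ``Bounds on multiple $b$-burst deletion-correcting codes,'' arXiv:2606.01245, 2026.

\bibitem{XSG}
Y.~Xi, Y.~Sun, and G.~Ge, ``On the fixed-length-burst Levenshtein ball with unit radius,'' arXiv:2506.07817, 2025.

\end{thebibliography}

\end{document}
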